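# Traps and a Sharp Logarithmic Threshold for Nearest Neighbor Reinforcement Learning in Average-Cost Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel-based reinforcement learning replaces an unknown Markov decision process (MDP) by a finite artificial MDP built from $m$ observed transitions. The average-cost algorithm of Ormoneit and Glynn averages over $l$ nearest neighbors and gives a small total weight $\vartheta$ to the other observations. We ask how small this perturbation may be. Given $l/m\to0$ and $\vartheta\to0$, we prove that the algorithm is consistent for all MDPs with bounded costs that satisfy Doeblin's condition if and only if $l/\log\min(m,1/\vartheta)\to\infty$. No density or continuity is assumed. Below the threshold, rare stretches of the trajectory can create traps in the artificial MDP, so that both the estimated cost and the learned policy are wrong even when the underlying regression is consistent. Above it, no policy can concentrate the artificial chain on a small part of the sample. For grid-based averaging, no choice of vanishing perturbations rules out traps.

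## I. Introduction

Ormoneit and Glynn [1] learn an average-cost MDP from one trajectory by substituting local averages for the conditional expectations in the optimality equation. Their nearest neighbor method has three parameters: the number of neighbors $l$, the weight $\vartheta$ of the non-neighbors, and a lower bound $\varrho$ on the probability of each action. The last two are introduced to make the artificial chain irreducible, and they may vanish at any rate. For $l$, their consistency theorem states Stone's conditions [2], $l\to\infty$ and $l/m\to0$. It also assumes positive and uniformly continuous transition densities.

In regression, Stone's conditions give consistency for every distribution. We ask for the corresponding conditions in average-cost control. The answer involves the perturbation:

$$\frac{l}{\log Q}\to\infty,\qquad Q\equiv\min(m,1/\vartheta). \tag{1}$$

We show that (1) is necessary and sufficient for consistency over all Borel MDPs with bounded costs that satisfy the multi-step Doeblin condition of [1]. The rate of $\varrho$ plays no role.

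Earlier analyses of local averaging treat discounted or finite-horizon control under smoothness assumptions [3], [4], [5]. Giegrich, Oomen and Reisinger [6] extend Stone's theorem to the evaluation of a fixed policy over a fixed horizon, with continuous dynamics. For average costs, Kara and Yüksel [7] obtain near-optimal policies by quantization under weak or Wasserstein continuity. They work on compact spaces and assume a one-step minorization or a contraction. Zurek and Chen [8] show that in finite MDPs the empirical relative value function can have a much larger span than the true one. None of these works gives a necessary and sufficient condition on the tuning parameters.

The difficulty particular to average costs is that an error on a vanishing fraction of the sample can determine the result, because the controller may steer into that part of the sample and stay there. We therefore have to control all policies of the artificial MDP at once. Doeblin's condition does not transfer to it directly: each artificial step moves to a neighboring state, and without continuity the dynamics there may be entirely different.

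Sections II and III describe the problem and the algorithm. Section IV presents the counterexamples, Section V the consistency results, and Section VI our conclusions. Proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

Fix $d\ge1$ and $M\ge2$. The MDP has state space $\mathbb R^d$, actions $A=\{1,\dots,M\}$, and Borel transition kernels $P_a$ with expectation operators $\Gamma_a$. A policy $\mu$ is stationary and Borel, and chooses $a$ at $x$ with probability $\mu(x,a)$. A subscript $\mu$ denotes averaging over this choice, as in $c_\mu(x)=\sum_a\mu(x,a)c(x,a)$.

### A. Assumptions

**A.1:** The cost $c:\mathbb R^d\times A\to[0,1]$ is Borel and known.

**A.2:** There are a probability measure $\nu$, a number $\varphi\in(0,1)$ and an integer $q\ge1$ such that $P_\mu^q(x,\cdot)\ge\varphi\nu$ for all $x$ and all policies $\mu$.

Each policy then has a unique invariant law $\pi_\mu$ and an average cost $\eta_\mu=\pi_\mu c_\mu$. Moreover,

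$$|\Gamma_\mu^th(x)-\pi_\mu h|\le(1-\varphi)^{\lfloor t/q\rfloor}\qquad\text{for }0\le h\le1. \tag{2}$$

### B. The Average-Cost Optimality Equation

There are a constant $\eta^*$ and a bounded Borel function $h^*$ with

$$\eta^*+h^*(x)=\min_a\{c(x,a)+\Gamma_ah^*(x)\}. \tag{3}$$

This follows from the usual vanishing discount argument. By (2), the optimal $\beta$-discounted values $V_\beta$ have oscillation at most $q/\varphi$. Take a sequence $\beta\uparrow1$ along which $(1-\beta)V_\beta(0)$ has a limit $\eta^*$. Let $\overline h$ and $\underline h$ be the upper and lower limits of $V_\beta-V_\beta(0)$, and put $\mathcal Th=\min_a\{c(\cdot,a)+\Gamma_ah\}-\eta^*$. Fatou's lemma gives $\overline h\le\mathcal T\overline h$ and $\underline h\ge\mathcal T\underline h$. The iterates of $\mathcal T$ from $\overline h-2q/\varphi$ therefore increase, stay below $\underline h$, and converge to a solution.

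The gap $b(x,a)\equiv c(x,a)+\Gamma_ah^*(x)-h^*(x)-\eta^*$ is bounded and has minimum zero over $a$. For every policy,

$$\eta_\mu-\eta^*=\pi_\mu b_\mu. \tag{4}$$

### C. Training Data

**A.3:** The trajectory $Z_0,a_0,\dots,a_{m-1},Z_m$ starts at a fixed state and follows a fixed policy $\bar\mu$ with $\bar\mu(x,a)\ge\bar\varrho>0$.

Write $\pi=\pi_{\bar\mu}$ and $\pi_a(dx)=\bar\mu(x,a)\pi(dx)$. Then $\pi_a\ge\bar\varrho\pi$ and $\pi\ge\varphi\nu$. Let $m_a$ be the number of $s<m$ with $a_s=a$.

We write "w.h.p." for "with probability tending to one". Constants $C$ may change from line to line and do not depend on $m$. We take $m$ large and work on the event $\min_am_a\ge\bar\varrho m/2$, which holds w.h.p.

## III. Nearest Neighbor Dynamic Programming

**A.4:** The parameters $l\in\mathbb N$, $\vartheta\in(0,1)$ and $\varrho\in[0,1/M)$ are nonrandom functions of $m$, and $l/m$, $\vartheta$ and $\varrho$ tend to zero.

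### A. The Averaging Operator

We use uniform neighbor weights and let tied points share their weight equally, as in [2]. A *soft ball* about $x$ is a function

$$y\mapsto\mathbb 1(\|y-x\|<r)+\theta\,\mathbb 1(\|y-x\|=r),\qquad r\ge0,\ 0\le\theta\le1.$$

Soft balls about the same point are totally ordered. The soft ball of a prescribed mass is the one with the smallest possible radius, with $\theta=1$ if its boundary has no mass.

Let $\kappa_a(x,\cdot)$ be the soft ball about $x$ with $\sum_{s:a_s=a}\kappa_a(x,Z_s)=l$. Sums over $s$ run over $0\le s<m$ unless stated otherwise. The operator of [1] is

$$\hat\Gamma_ah(x)=\sum_{s:a_s=a}\left[(1-\vartheta)\frac{\kappa_a(x,Z_s)}{l}+\vartheta\,\frac{1-\kappa_a(x,Z_s)}{m_a-l}\right]h(Z_{s+1}). \tag{5}$$

It sees $h$ only through the vector $h_s=h(Z_{s+1})$ of values at the *successors*, and we identify functions with these vectors. With $\vartheta_a=\vartheta m_a/(m_a-l)\in[\vartheta,2\vartheta]$,

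$$\hat\Gamma_ah=N_ah+\frac{\vartheta_a}{m_a}\sum_{s:a_s=a}h_s,\qquad N_ah(x)\equiv\frac{1-\vartheta_a}{l}\sum_{s:a_s=a}\kappa_a(x,Z_s)h_s. \tag{6}$$

Evaluated at the successors, $\hat\Gamma_\mu$ is a stochastic $m\times m$ matrix, and $N_\mu$ has row sums at most $1-\vartheta$. We write $\langle v\rangle=m^{-1}\sum_sv_s$. Products and inequalities of vectors are taken entrywise.

### B. The Artificial MDP

Let $\Delta_\varrho$ be the set of distributions on $A$ whose probabilities are all at least $\varrho$. The algorithm solves

$$\hat\eta_m+\hat h_m(x)=\min_{p\in\Delta_\varrho}\sum_ap_a\{c(x,a)+\hat\Gamma_a\hat h_m(x)\}. \tag{7}$$

On the successors this is the optimality equation of a finite communicating MDP, so it has a solution [9]. The right-hand side then extends $\hat h_m$ to $\mathbb R^d$. Any measurable choice of solution may be used. The number $\hat\eta_m$ is the least stationary cost of the artificial MDP over policies with values in $\Delta_\varrho$. The learned policy $\hat\mu_m$ gives probability $1-(M-1)\varrho$ to a minimizer of the braces in (7), and $\varrho$ to each other action.

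## IV. Traps

A rare stretch of about $Ml$ observations can supply all the neighbors of its own states. If $l=O(\log Q)$, such stretches can have frequency much larger than $1/Q$, and each can hold the artificial chain for a time of order $Q$.

**Proposition 1:** Suppose that A.4 holds and (1) fails. Then there are a problem satisfying A.1–A.3, with $q=1$ and $\eta^*>0$, and a subsequence of sample sizes along which

$$\hat\eta_m\to0\ \text{in probability},\qquad \eta_{\hat\mu_m}\ge2(1-\varrho)\eta^*\ \text{w.h.p.}$$

The costs may be taken Lipschitz, and the kernels Lipschitz in total variation.

The example has no transition density, so it lies outside the hypotheses of [1].

The grid method of [1] spreads the weight $1-\vartheta$ evenly over the samples with action $a$ in the cell of $x$. A cell may contain very few samples, so traps arise more easily.

**Proposition 2:** Use grid weights, with any nonrandom partitions into cells of diameter at most one and any convention for empty cells. For all sequences $\vartheta,\varrho\to0$, there is a problem satisfying A.1–A.3 with $\eta^*>0$ for which the least stationary cost of the artificial MDP tends to zero in probability along a subsequence.

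## V. Consistency

We first show that (1) excludes harmful traps. Call $w\ge0$ an *occupation vector* if, for some policy $\mu$,

$$w\le wN_\mu+1. \tag{8}$$

The policy may depend on the data. By (6), $m$ times any stationary distribution of $\hat\Gamma_\mu$ is an occupation vector.

**Proposition 3:** Assume A.1–A.4 and (1). There are constants $C,\alpha>0$ such that, w.h.p., every occupation vector $w$ and every $e\in[0,1]^m$ satisfy

$$\langle we\rangle\le C(1+\langle w\rangle)\left(\langle e\rangle^\alpha+1/Q\right). \tag{9}$$

In particular, under every policy, any fraction $\varepsilon$ of the sample has stationary probability at most $C(\varepsilon^\alpha+1/Q)$.

The proof sets two facts against each other. The first is deterministic: an entropy inequality shows that occupation weights seldom drop sharply along the *observed* trajectory. The second comes from A.2: along that trajectory, large weights must often drop to ordinary size within $q$ steps. Large weights must therefore be rare. The argument never compares the transition kernels at two different states.

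Proposition 3 is enough to identify the optimal cost. To identify the policy, we must also rule out a splitting of the artificial MDP into large, nearly closed parts with different relative values.

**Proposition 4:** Assume A.1–A.4 and (1), and normalize $\hat h_m$ so that $\langle\hat h_m-h^*\rangle=0$. Then $\hat\eta_m\to\eta^*$ and $\langle|\hat h_m-h^*|\rangle\to0$ in probability.

These propositions lead to our main result.

**Theorem 1:** Fix $d\ge1$, $M\ge2$ and parameters satisfying A.4. The following are equivalent.

1. $E|\hat\eta_m-\eta^*|\to0$ for every problem satisfying A.1–A.3.
2. $E[\eta_{\hat\mu_m}-\eta^*]\to0$ for every problem satisfying A.1–A.3.
3. $l/\log\min(m,1/\vartheta)\to\infty$.

For example, $\vartheta=1/m$ requires $l/\log m\to\infty$, while $\vartheta=1/\log m$ requires only $l/\log\log m\to\infty$. With $\vartheta=1/(l+1)$, Stone's conditions suffice.

## VI. Conclusions

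The perturbation in [1] has a statistical role as well as an algorithmic one. If $l/\log m\to\infty$, it may be arbitrarily small. With fewer neighbors it must release the artificial chain from traps, and (1) states how large it has to be. Our results concern bounded costs and uniform neighbor weights. We have not treated the unbounded costs or the tree-based weights of [1].

## Appendix

### I. A Deviation Inequality for Data-Dependent Functions

Continue the trajectory beyond time $m$ and put $\xi_s=(Z_s,a_s,\dots,a_{s+q-1},Z_{s+q})$. Let $\Pi$ be the law of $\xi_0$ when $Z_0\sim\pi$, and let $S(F)=\sum_sF(\xi_s)$.

**Lemma 1:** Fix $n\ge0$ indices $i_1,\dots,i_n$. Let $F=\Phi(Z_{i_1},\dots,Z_{i_n};\cdot)$, where $\Phi$ is a nonrandom Borel function with values in $[0,1]$. For $0<\varepsilon\le1$ and $z\ge0$,

$$P\big(|S(F)-m\Pi F|>\varepsilon m\Pi F+z\big)\le C^{n+1}e^{-\varepsilon z/C}.$$

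*Proof:* First let $F$ be nonrandom and the chain stationary. Let $R$ be the kernel of $(\xi_s)$. For $\lambda\ge0$, let $\Psi(\lambda)$ be the supremum of $\log Ee^{\lambda S(F)}$ over the class of $F$ with $0\le F\le1$ and $\Pi F\le p$. It is finite and convex, and $\Psi(0)=0$.

For $F$ in this class, $R^kF-\Pi F$ decays geometrically in the supremum norm and has $L^1(\Pi)$ norm at most $2p$. Hence $U=\sum_{k\ge0}(R^kF-\Pi F)$ satisfies $|U|\le C$ and $\Pi U^2\le Cp$. Up to a bounded term, $S(F)-m\Pi F$ is the martingale with increments $U(\xi_{s+1})-RU(\xi_s)$. Its conditional variances are at most $RU^2(\xi_s)=CF'(\xi_s)$, with $F'$ in the same class. For small $|\lambda|$, the exponential supermartingale, Cauchy–Schwarz and convexity give

$$\log Ee^{\lambda(S(F)-m\Pi F)}\le C|\lambda|+\tfrac12\Psi(C\lambda^2)\le C|\lambda|+C|\lambda|\Psi(|\lambda|). \tag{10}$$

Taking the supremum over $F$ gives $\Psi(\lambda)\le2\lambda(mp+C)$ for small $\lambda>0$. With $p=\Pi F$, the bound (10) is then at most $C+C\lambda^2mp$. Chernoff's bound with $\lambda=\pm\varepsilon/C$ proves this case.

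In general, use the splitting construction [10] on blocks of $q$ steps. Each block is generated from its starting state and an independent input, which includes a coin with heads probability $\varphi$. On heads, the last state of the block has law $\nu$ and depends only on the input. The interior is drawn conditionally on both endpoints.

Mark block zero and the blocks that generate $Z_{i_1},\dots,Z_{i_n}$. From each marked block, reveal inputs backward through the nearest strictly earlier head, or through block zero if there is none. These inputs determine $F$. Replace them by fresh inputs and restart from an independent state with law $\pi$. Whether a given set of blocks is the revealed set depends only on the inputs in that set. The new trajectory is therefore stationary and independent of $F$.

The two trajectories agree outside the intervals that extend from each marked block to the nearest head on either side. Scanning the coins in order shows that the union of the forward halves has length stochastically at most the waiting time for $n+1$ heads. The same holds for the backward halves. By Cauchy–Schwarz, the number $H$ of altered $\xi_s$ satisfies $Ee^{H/C}\le C^{n+1}$. Apply the first case with $z/2$ and add $P(H>z/2)$. ∎

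A *code of size $n$* is a multiset of at most $n$ points from $Z_0,\dots,Z_m$, each with a label from a fixed finite set. The next lemma is a sample compression bound in the sense of [11].

**Lemma 2:** For each $m$, fix a nonrandom, jointly Borel rule that assigns a function $0\le F\le1$ to each finite multiset of labeled points. Then w.h.p., for all $1\le n\le m$ and all codes of size $n$,

$$|S(F)-m\Pi F|\le\tfrac12m\Pi F+Cn\log(em/n). \tag{11}$$

*Proof:* There are at most $(Cm/n)^n$ choices of indices and labels. If the constant in (11) is large, Lemma 1 bounds the failure probability by $\sum_{n=1}^m(em/n)^{-2n}\le1/m$. ∎

### II. Proof of Propositions 1 and 2

*Construction.* Since (1) fails and $Q\to\infty$, there are sample sizes $m_1<m_2<\cdots$ at which $l\le C_0\log Q$ and $Q\ge16^n$, where $m=m_n$. For these sizes put $H=\lceil\log_2Q\rceil$ and $L=Ml+H$. As $L=O(\log Q)$, we can fix $\varphi\in(0,1/2)$ so that $(1-\varphi)^{2L}\ge Q^{-1/4}$ for every $n$.

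For each $n$, place $m_n^3$ *ladders of stage $n$* on the first coordinate axis. Each is a translate of $\{3,3^2,\dots,3^L\}$, and its points are called rungs $1,\dots,L$. The distance of each ladder from the origin and from all other ladders exceeds its diameter. The dynamics are as follows.

- From a rung below the top, every action leads to the next rung with probability $1-\varphi$, and otherwise to $0$.
- Top rungs and all remaining nonzero points lead to $0$.
- At $0$, action 1 stays at $0$. Any other action stays with probability $\varphi$. Otherwise it selects stage $n$ with probability $2^{-n}$ and moves to rung 1 of a uniformly chosen ladder of that stage.

Thus A.2 holds with $q=1$ and $\nu$ the point mass at $0$. Set $c(0,1)=\varphi/2$, $c(0,a)=1$ for $a\ne1$, and $c=0$ elsewhere.

To obtain the Lipschitz version, consider a point at distance $t<1$ from a rung or from the origin. Give it $1-t$ times the cost of that state, and the mixture of that state's kernel and $\nu$ with weights $1-t$ and $t$. Such points are never entered.

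If $\mu(0,1)=p$, the mean return time to $0$ is at most $p+(1-p)/\varphi$. Hence

$$\eta_\mu\ge\frac{p\varphi/2+1-p}{p+(1-p)/\varphi}\ge\max\{\varphi/2,\ \varphi(1-p)\}.$$

The choice $p=1$ attains $\eta^*=\varphi/2$.

Prescribe each action at exactly $l$ of the lowest $Ml$ rungs, and action 1 at the top $H$ rungs. On a rung, $\bar\mu$ takes the prescribed action with probability $1-\varphi$ and a uniform action otherwise. Elsewhere it is uniform. The trajectory starts at $0$.

*Counting traps.* Let $m=m_n$. A *trap* is a ladder of stage $n$ that was entered exactly once, climbed to the top with the prescribed actions, and left by time $m$. Given the past, a window of $L+2$ steps contains a complete climb of this kind with probability at least

$$\tfrac12\varphi2^{-n}(1-\varphi)^{2L}\ge\tfrac12\varphi Q^{-1/2}.$$

The probability that some ladder of stage $n$ is entered twice is at most $1/m$. Comparison with a binomial variable, using $Q\le m$, shows that w.h.p. there are at least $mQ^{-2/3}$ traps. Also, w.h.p. each action produces at least $m/C>l$ transitions from $0$ to $0$.

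*The estimated cost.* At rung $j$ of a trap, the $l$ neighbors for every action lie in the trap. For $a\ne1$ they lie among the lowest $Ml$ rungs. For $a=1$ they lie at rungs at most $\max(j,Ml)$, by the geometric spacing. Starting from rung 1, the artificial chain can therefore leave only through the second term in (6), or after $H$ consecutive uses of action 1.

Under the uniform policy, the probability of leaving within $k$ steps is at most $k(2\vartheta+2^{-H})\le3k/Q$. From $0$, this policy enters a trap with probability at least $Q^{-2/3}/(2M)$. Its mean return time to $0$ is thus at least $Q^{1/3}/C$. Kac's formula gives $0\le\hat\eta_m\le CQ^{-1/3}$.

*The learned policy.* Normalize $\hat h_m(0)=0$, and let $-D\le0$ be the minimum of $\hat h_m$ over the successors. Every $\hat\Gamma_a$ gives weight at least $\vartheta/C$ to the successor $0$. At a minimizer, (7) gives $\hat\eta_m-D\ge-(1-\vartheta/C)D$, so $\vartheta D\le C\hat\eta_m$. Consequently

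$$c(0,1)+\hat\Gamma_1\hat h_m(0)\ge\varphi/2-2\vartheta D=\varphi/2-o(1).$$

By (7), the minimum of the braces at $0$ is at most $\hat\eta_m=o(1)$. Action 1 is therefore not a minimizer, so $\hat\mu_m(0,1)=\varrho$. This proves Proposition 1.

*Grids.* Take $\varphi=1/2$ and uniform exploration. Choose $m_n\ge4^n$ so that $\vartheta+\varrho\le4^{-n}$. Replace each ladder by a single point, at which the chain stays with probability $1/2$ and otherwise moves to $0$. Keep these points and the origin more than one unit apart.

A trap is now a point of stage $n$ that was entered once, by action 2, and at which the actions $1,\dots,M$ were taken in order, the last one leading to $0$. The same counting gives at least $2^{-n}m/C$ traps w.h.p.

Give the largest permitted probability to action 2 at $0$ and to action 1 elsewhere. The artificial chain moves from $0$ into a trap with probability at least $2^{-n}/C$. It leaves a trap with probability at most $\vartheta+\varrho$. Balancing these flows bounds the stationary probability of $0$, and hence the stationary cost, by $C2^{-n}$. This proves Proposition 2. ∎

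### III. Proof of Proposition 3

Assume (1) and put $\delta=(\log Q/l)^{1/4}$. Then

$$\delta\to0,\qquad \frac{\delta^2l}{\log Q}\to\infty,\qquad \frac{\delta l}{\log(lQ)}\to\infty.$$

#### A. Regular Points

Let $\kappa_a^\pm(x,\cdot)$ be the nonrandom soft balls about $x$ of $\pi_a$-mass $(1\pm\delta)l/m$. Call $x$ *regular* if, for all $a$, we have $\kappa_a^-(x,\cdot)\le\kappa_a(x,\cdot)\le\kappa_a^+(x,\cdot)$ and

$$\sum_{s=0}^m\kappa_a^+(x,Z_s)\le\frac{3l}{\bar\varrho},\qquad \sum_{s=0}^m(\kappa_a^+-\kappa_a^-)(x,Z_s)\le\frac{3\delta l}{\bar\varrho}. \tag{12}$$

**Lemma 3:** For each fixed $r$, w.h.p. both the fraction of irregular successors and the $\pi$-measure of the irregular points are at most $Q^{-r}$. For each bounded Borel $h$, both $\langle|\hat\Gamma_ah-\Gamma_ah|\rangle$ and $\pi|\hat\Gamma_ah-\Gamma_ah|$ tend to zero in probability.

*Proof:* Let $x$ be a fixed point or a given $Z_i$. Apply Lemma 1 with $n\le1$, $\varepsilon=\delta/4$ and $z=\delta l/4$. Except with probability $Ce^{-\delta^2l/C}$, we obtain (12) and

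$$\sum_{s:a_s=a}\kappa_a^-(x,Z_s)<l<\sum_{s:a_s=a}\kappa_a^+(x,Z_s).$$

Since concentric soft balls are ordered, $x$ is then regular. Markov's inequality gives the first claim.

At a regular $x$, the value $\hat\Gamma_ah(x)$ is within $O(\delta+\vartheta)$ of $l^{-1}\sum_{s:a_s=a}\kappa_a^+(x,Z_s)h(Z_{s+1})$. By Lemma 1, with the same failure bound, this is within $O(\delta)$ of the $\pi_a$-average of $\Gamma_ah$ over $\kappa_a^+(x,\cdot)$.

Besicovitch's theorem [12, Cor. 2.14] states that, for any finite Borel measure on $\mathbb R^d$, averages of an integrable function over shrinking closed balls converge almost everywhere to its value at the center. The same follows for open balls, and hence for soft balls. The radii of $\kappa_a^+(x,\cdot)$ tend to zero on the support of $\pi_a$. Finally, $\pi\ll\pi_a$, and the laws of $Z_i$ tend to $\pi$ in total variation. Bounded convergence gives the second claim. ∎

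#### B. Two Covering Inequalities

Part (a) of the next lemma is Stone's lemma [2]. Part (b) is a version of Ugaheri's maximum principle [13] for balls of varying radius.

**Lemma 4:** There is a constant $\gamma=\gamma(d)$ with the following properties. Let $\kappa(x,\cdot)$ be a Borel family of soft balls about $x$, let $\lambda$ be a finite measure, and let $V$ be a Borel set. Then $\int_V\kappa(x,y)\lambda(dx)\le\gamma t$ for all $y$ if either

(a) $\int\kappa(x,x')\lambda(dx')\le t$ for all $x\in V$, or

(b) $\lambda$ has finite support and $\int\kappa(x,x')\lambda(dx)\le t$ for all $x'\in V$.

*Proof:* Partition $\mathbb R^d$ into $\gamma$ pieces: the point $y$, and cones with apex $y$ and angular diameter less than $60^\circ$. If $x,x'$ lie in one cone and $\|x'-y\|\le\|x-y\|$, then $\|x-x'\|<\|x-y\|$. So $\kappa(x,y)>0$ implies $\kappa(x,x')=1$.

Under either hypothesis the piece $\{y\}$ contributes at most $t$. For (a), take $x\in V$ in a cone with $\kappa(x,y)>0$. The part of the cone within distance $\|x-y\|$ of $y$ has mass at most $t$, and hence so does the increasing union of these parts. For (b), take the point $x'$ of $V\cap\operatorname{supp}\lambda$ in the cone that is nearest to $y$. The cone contributes at most $\int\kappa(x,x')\lambda(dx)\le t$. ∎

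By (a), for all $y$ and $a$,

$$\sum_{s:\,Z_{s+1}\text{ regular}}\kappa_a^+(Z_{s+1},y)\le Cl,\qquad \int\kappa_a^+(x,y)\pi(dx)\le\frac{Cl}{m}. \tag{13}$$

#### C. An Entropy Inequality for Flows

For an array $f_{s,a}\ge0$, define $f_s=\sum_af_{s,a}$ and

$$g(y,a)=\frac1l\sum_sf_{s,a}\kappa_a(Z_{s+1},y),\qquad g_s=g(Z_s,a_s),$$

$$G_s=\max_ag(Z_s,a),\qquad W(t)=\frac1m\sum_{s=0}^mG_s\mathbb 1(G_s>t).$$

Call $f$ a *flow* if $f_s=0$ whenever $Z_{s+1}$ is irregular, and $f_s\le g_s+1$ for all $s$. By the definition of $\kappa_a$ and (12), every flow satisfies

$$\sum_sg_s=\sum_sf_s,\qquad W(0)\le3\langle f\rangle/\bar\varrho. \tag{14}$$

Lemma 4(b) gives, for all $y$, $a$ and $t>0$,

$$\frac1l\sum_{s:\,G_{s+1}\le t}f_{s,a}\kappa_a(Z_{s+1},y)\le\gamma t. \tag{15}$$

Put $G'_{s+1}=\max\{1,\,G_{s+1}\mathbb 1(f_s>0)\}$ and $J_s=g_s\log^+(g_s/G'_{s+1})$.

**Lemma 5:** Every flow satisfies $\langle J\rangle\le C\langle f\rangle$.

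*Proof:* Let $t\ge1$ and $n(t)=\#\{s\le m:G_s>t\}$. Split $g$ into the part in (15) and the rest. Summed over all observed state-action pairs, the rest equals $\sum_sf_s\mathbb 1(G'_{s+1}>t)$. Hence

$$\sum_sg_s\mathbb 1(g_s>t)\le\gamma t\,n(t)+\sum_sf_s\mathbb 1(G'_{s+1}>t).$$

Insert the bound

$$f_s\le g_s\mathbb 1(g_s>t)+2t \tag{16}$$

and rearrange. This gives

$$\sum_sg_s\mathbb 1(G'_{s+1}\le t<g_s)\le(\gamma+2)\,t\,n(t).$$

Integrating against $dt/t$ over $[1,\infty)$ yields $\langle J\rangle\le(\gamma+2)W(0)$. Now use (14). ∎

#### D. The Use of Doeblin's Condition

The following definition is needed for Proposition 4. Fix a sequence $\zeta\to0$ and, for each $m$, a nonrandom, jointly Borel rule that assigns a set $E\subset\mathbb R^d$ to each finite multiset of labeled points. Call a vector $w\ge0$ *confined* if some code of size $\lceil\zeta m\rceil$ gives a set $E$ with

$$\nu(E)\le\tfrac12,\qquad \#\{s:w_s>0,\ Z_{s+1}\notin E\}\le\zeta m.$$

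**Lemma 6:** There is a constant $K\ge6$ with the following property. For any fixed $L>K$ and $r>0$, w.h.p.

$$W(K)-W(L)\le\beta/48 \tag{17}$$

for all flows $f$ and numbers $\beta\ge\langle f\rangle$ such that either

(a) $Q^{-r}\le\beta\le\varphi\bar\varrho/12$, or

(b) $\beta=8K$ and $(f_s)$ is confined.

*Proof:* If $m\beta\le l$, then $g\le1$ and there is nothing to prove. Assume $m\beta>l$. The error terms $o(m\beta)$ below are uniform in $f$ and $\beta$.

*Step 1: a short code for $g$.* We use Maurey's sampling method [14]. With the data fixed, draw independent Poisson variables $n_{s,a}$ with means $f_{s,a}/(\delta l)$, and set

$$\tilde g(y,a)=\delta\sum_sn_{s,a}\kappa_a^+(Z_{s+1},y).$$

Its mean $g^+$ is at least $g$, and its variance is at most $\delta g^+$. Thus

$$P(|\tilde g-g|>1)\le4\delta g^++2(g^+-g).$$

Call $i\le m$ *exceptional* if $|\tilde g-g|(Z_i,a)>1$ for some $a$. By (12), the expected number of exceptional indices is at most $C\delta m\beta$. By Markov's inequality, some realization has $\sum n_{s,a}\le3m\beta/(\delta l)$ and $o(m\beta)$ exceptional indices. Fix it.

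In case (b), append the code of $E$ with separate labels. Also declare $s+1$ exceptional if $f_s>0$ and $Z_{s+1}\notin E$.

In both cases the total code size $n$ satisfies $n\log(em/n)=o(m\beta)$. In case (a) this follows from $\beta\ge Q^{-r}$ and $\log(lQ)=o(\delta l)$. In case (b) it follows from $n=o(m)$.

*Step 2: many paths reach a target set.* Let $\tilde G=\max_a\tilde g(\cdot,a)$, and let $\tilde\mu$ be the deterministic policy that chooses the first maximizing action. Put $D=\{\tilde G\le1\}$ in case (a), and $D=E^c$ in case (b). Then $\nu(D)\ge1/2$, since in case (a)

$$\nu(\tilde G>1)\le\pi\tilde G/\varphi\le6\beta/(\varphi\bar\varrho).$$

For $\xi=(x_0,u_0,\dots,u_{q-1},x_q)$ define

$$F_0(\xi)=\tilde G(x_0)\,\mathbb 1\big(K-1<\tilde G(x_0)\le L+1\big),$$

$$F_1(\xi)=F_0(\xi)\,\mathbb 1\big(u_j=\tilde\mu(x_j)\text{ for }j<q,\ x_q\in D\big).$$

By A.2 and A.3, $\Pi F_1\ge\frac12\varphi\bar\varrho^q\,\Pi F_0$. Both functions are bounded by $L+1$ and are determined by the code through a nonrandom rule. Lemma 2 therefore gives the first inequality in

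$$S(F_1)\ge\tfrac16\varphi\bar\varrho^qS(F_0)-o(m\beta)\ge\tfrac1{12}\varphi\bar\varrho^q\,m\big(W(K)-W(L)\big)-o(m\beta). \tag{18}$$

The second holds because $F_0(\xi_s)\ge G_s/2$ at every nonexceptional $s$ with $K<G_s\le L$.

*Step 3: these paths have large entropy.* Given $\omega>0$, define

$$\theta_0=1,\qquad \theta_{j+1}=\tfrac12\theta_je^{-2\omega/\theta_j},\qquad K=2+4/\theta_q.$$

Suppose that $s+q\le m$, that none of $s,\dots,s+q$ is exceptional, and that $F_1(\xi_s)>0$. Then

$$G_s\ge4/\theta_q,\qquad g_{s+j}\ge G_{s+j}-2\quad(j<q),\qquad G'_{s+q}\le2.$$

In case (b), the last inequality holds because $f_{s+q-1}=0$.

We claim that $\sum_{j<q}J_{s+j}\ge\omega G_s$. Suppose not. If $j<q$ and $G_{s+j}\ge\theta_jG_s$, then $g_{s+j}\ge\theta_jG_s/2$. Hence $\log^+(g_{s+j}/G'_{s+j+1})\le2\omega/\theta_j$, and

$$G'_{s+j+1}\ge\theta_{j+1}G_s\ge4.$$

In particular $G_{s+j+1}=G'_{s+j+1}$. Induction from $j=0$ gives $G'_{s+q}\ge4$, a contradiction.

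For such $s$ we also have $F_1(\xi_s)\le2G_s$. The other indices contribute $o(m\beta)$ to $S(F_1)$. By Lemma 5,

$$S(F_1)\le\frac{2q}{\omega}\sum_sJ_s+o(m\beta)\le\left(\frac C\omega+o(1)\right)m\beta,$$

where $C$ does not depend on $\omega$, $L$ or $r$. Together with (18), a large fixed $\omega$ gives (17). ∎

#### E. Tail Bounds and Truncation

**Lemma 7:** There are constants $C$ and $\alpha_0\in(0,1]$ such that, for each fixed $r>0$, w.h.p. every flow with $\langle f\rangle\le1$ and $\max_sf_s\le Q^r$ satisfies $W(t)\le Ct^{-\alpha_0}$ for all $t>0$.

*Proof:* For $t\ge1$ put $\tau=(\gamma+1)t$ and $f^t_{s,a}=f_{s,a}\mathbb 1(G_{s+1}>t)/\tau$. A superscript $t$ marks the quantities associated with this array. By (15),

$$g-\gamma t\le\tau g^t\le g.$$

Thus $f_s^t\le(g_s+1)/\tau\le g_s^t+1$, and $f^t$ is a flow. By (16), $\langle f^t\rangle\le3W(t)/\tau$.

Let $B=(\gamma+1)(K+1)$. If $Bt<G_s\le B^2t$, then $K<G^t_s\le B^2$ and $G_s\le2\tau G^t_s$. Apply Lemma 6(a) to $f^t$, with $L=B^2$ and $\beta=3W(t)/\tau+Q^{-2r-1}$. By (14), this is permitted for all $t$ at least some constant $t_0\ge1$. We obtain

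$$W(Bt)-W(B^2t)\le W(t)/8+\tau Q^{-2r-1}.$$

With $t_j=t_0B^j$ and $W_j=W(t_j)$, it follows that

$$W_j\le W_{j+1}+W_{j-1}/8+t_jQ^{-2r-1}\qquad(j\ge1).$$

By (13), $W_j=0$ once $t_j\ge CQ^r$. Let $j$ maximize $2^jW_j$. If $j=0$, the maximum is bounded by (14). If $j\ge1$ and $W_j>0$, then $W_{j+1}\le W_j/2$ and $W_{j-1}\le2W_j$. Hence

$$2^jW_j\le4t_j^2Q^{-2r-1}\le C/Q.$$

Thus $W_j\le C2^{-j}$ for all $j$, and we take $\alpha_0=\log2/\log B$. ∎

Flows vanish at irregular points, and Lemma 7 requires an upper bound on them. The perturbation lets us impose both restrictions at little cost.

**Lemma 8:** W.h.p. the following holds for all policies $\mu$, all $\sigma\in[0,1]$ and all $w\ge0$ with $\langle w\rangle\le1$ and $w\le wN_\mu+\sigma$. There is a flow $f$ with

$$f_s\le\min(w_s,\,g_s+\sigma),\qquad \langle w-f\rangle\le C/Q,\qquad W(t)\le Ct^{-\alpha_0}\quad(t>0).$$

*Proof:* Put $r=2/\alpha_0$ and $T_s=Q^r\mathbb 1(Z_{s+1}\text{ regular})$. By Lemma 3, we may assume that the fraction of irregular successors is at most $Q^{-r-2}$.

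If $Q=m$, there are no irregular successors and $w_s\le m\le Q^r$. Take $f_{s,a}=w_s\mu(Z_{s+1},a)$. Then $(wN_\mu)_s\le g_s$, so $f$ is a flow and Lemma 7 applies.

Otherwise $Q=1/\vartheta$. Monotone iteration from zero gives a solution of

$$v=\min(w,\ T,\ vN_\mu+\sigma).$$

Take $f_{s,a}=v_s\mu(Z_{s+1},a)$. Since $(vN_\mu)_s\le g_s$, this is a flow covered by Lemma 7. Checking the three cases of the minimum gives

$$w_s-v_s\le((w-v)N_\mu)_s+(g_s+1-T_s)^+.$$

Sum over $s$ and use the row sums of $N_\mu$:

$$\vartheta\langle w-v\rangle\le W(Q^r-1)+Q^r\cdot Q^{-r-2}\le CQ^{-2}.$$

Dividing by $\vartheta=1/Q$ completes the proof. ∎

*Proof of Proposition 3:* Apply Lemma 8 to $w/(1+\langle w\rangle)$ with $\sigma=1$. For every $t>0$,

$$\frac{\langle we\rangle}{1+\langle w\rangle}\le\frac CQ+(t+1)\langle e\rangle+Ct^{-\alpha_0}.$$

For $e\ne0$, take $t=\langle e\rangle^{-1/2}$. This gives (9) with $\alpha=\alpha_0/2$. ∎

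### IV. Proof of Proposition 4

**Lemma 9:** W.h.p. every confined occupation vector satisfies $\langle w\rangle\le8K$.

*Proof:* Otherwise apply Lemma 8 to $w/\langle w\rangle$ with $\sigma=1/(8K)$, obtaining $f$ and its function $W$. By (14), $W(1/8)\ge7/8-C/Q$. For a large constant $L$, we also have $W(L/(8K))\le1/8$. The array $8Kf$ is a confined flow with $\langle8Kf\rangle\le8K$. Lemma 6(b), applied to it, gives $W(1/8)-W(L/(8K))\le1/48$, a contradiction. ∎

*The optimal cost.* Let $w$ be $m$ times a stationary distribution of $\hat\Gamma_\mu$. Then

$$\langle wc_\mu\rangle-\eta^*=\langle wb_\mu\rangle+\langle w(\hat\Gamma_\mu h^*-\Gamma_\mu h^*)\rangle.$$

By Lemma 3 and Proposition 3, the last term tends to zero in probability, uniformly in $\mu$ and $w$. The first term on the right is nonnegative. It is $O(\varrho)$ for the policy $\mu^+$ that gives the largest permitted probability to a minimizer in (3). Hence $\hat\eta_m\to\eta^*$ in probability.

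*The relative values.* Put $u=\hat h_m-h^*$ and fix $\varepsilon>0$. We derive a contradiction, w.h.p., on the event $\langle|u|\rangle\ge\varepsilon$. Constants may now depend on $\varepsilon$, and $o_P$ terms refer to this event.

Let $\lambda=1/\langle|u|\rangle$ and $v=\lambda u$. The positive and negative parts of $v$ both have mean $1/2$. By (6), (7), Lemma 3 and the convergence of $\hat\eta_m$, we have at the successors

$$\Big|v-\min_{p\in\Delta_\varrho}\sum_ap_a\{\lambda b(\cdot,a)+N_av\}\Big|\le e,\qquad 0\le e\le C,\quad \langle e\rangle=o_P(1). \tag{19}$$

Enlarge $e$ by $O(\varrho)$, and let $\mu^-$ attain the minimum in (19). Since $b_{\mu^+}=O(\varrho)$ and $b\ge0$,

$$\pm v\le N_{\mu^\pm}(\pm v)+e.$$

Fix a sign and $t>0$. Let $y=\max(\pm v-t,0)$, so that $y\le N_{\mu^\pm}y+e$. A convergent Neumann series gives an occupation vector $w$ with

$$w_s=\mathbb 1(\pm v_s>t)\big((wN_{\mu^\pm})_s+1\big).$$

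Then $\langle wy\rangle=\langle w\,(N_{\mu^\pm}y)\rangle+\langle y\rangle$. By Proposition 3,

$$\langle y\rangle\le\langle we\rangle\le(1+\langle w\rangle)\,o_P(1). \tag{20}$$

We use (20) at two levels. First take a large constant $t=t_1$. The support of $w$ has at most $m/t_1$ elements. Applying (9) to its indicator gives $\langle w\rangle\le\frac12(1+\langle w\rangle)$, so $\langle w\rangle\le1$. If $v'$ denotes $v$ clipped to $[-t_1,t_1]$, it follows that

$$\langle|v-v'|\rangle=o_P(1). \tag{21}$$

Next take $t=1/4$, and call the two occupation vectors $w^\pm$. For either sign $\langle y\rangle\ge1/4$. By (20), w.h.p. both $\langle w^+\rangle$ and $\langle w^-\rangle$ exceed $8K$. It remains to show that one of them is confined.

Draw independent Poisson variables $n_s$ with means $|v'_s|/(\delta l)$, and set

$$\tilde v_a(x)=\delta\sum_{s:a_s=a}n_s\operatorname{sgn}(v'_s)\,\kappa_a^+(x,Z_s).$$

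At a regular $x$, by (12), its mean is within $C(\delta+\vartheta)$ of $N_av'(x)$ and its variance is at most $C\delta$. Some realization therefore has $\sum_sn_s\le3t_1m/(\delta l)=o(m)$ and

$$\sum_a\big\langle\mathbb 1_{\rm regular}\,|\tilde v_a-N_av'|\big\rangle=o(1).$$

By (13) and (21), also $\langle\mathbb 1_{\rm regular}\,|N_a(v-v')|\rangle=o_P(1)$.

Round $\lambda\in(0,1/\varepsilon]$ to a point $\tilde\lambda$ of a fixed finite grid, so that $|\lambda-\tilde\lambda|\sup b\le1/8$. Define

$$\tilde v=\min_a\{\tilde\lambda b(\cdot,a)+\tilde v_a\}.$$

Once $N_av$ has been replaced by the bounded function $N_av'$ in (19), replacing the minimum over $\Delta_\varrho$ by the minimum over actions costs $O(\varrho)$. Thus $|v-\tilde v|\le1/4$ at all but $o_P(m)$ successors.

The sets $E^\pm=\{\pm\tilde v>0\}$ are given by codes of size $o(m)$ under a nonrandom rule. The labels record the actions and signs, and one extra labeled point records $\tilde\lambda$ and the choice of set. The vector $w^\pm$ is supported where $\pm v>1/4$, and hence in $E^\pm$ apart from $o_P(m)$ indices. Choose a nonrandom $\zeta\to0$ such that $\zeta m$ bounds the code sizes and the numbers of exceptions w.h.p.

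Since $E^+$ and $E^-$ are disjoint, one of them has $\nu$-measure at most $1/2$. The corresponding vector is confined, which contradicts Lemma 9. Therefore $P(\langle|u|\rangle\ge\varepsilon)\to0$. ∎

### V. Proof of Theorem 1

By Proposition 1, each of statements 1 and 2 implies statement 3.

Assume statement 3. Since $0\le\hat\eta_m\le1$, Proposition 4 gives statement 1. Let $u=\hat h_m-h^*$ be normalized as in that proposition. By (6) and (13),

$$\int_{\text{regular }x}|\hat\Gamma_au(x)|\,\pi(dx)\le C\langle|u|\rangle\to0$$

in probability. Together with Lemma 3, this gives, for each $\varepsilon>0$,

$$\pi\Big(\max_a|\hat\Gamma_a\hat h_m-\Gamma_ah^*|>\varepsilon\Big)\to0$$

in probability. Outside this set, $b_{\hat\mu_m}\le2\varepsilon+C\varrho$. Hence $E[\pi b_{\hat\mu_m}]\to0$.

Every policy satisfies $P_\mu\le P_{\bar\mu}/\bar\varrho$, and so $\pi P_\mu^t\le\bar\varrho^{-t}\pi$. By (2) and (4), for every integer $n\ge1$,

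$$0\le\eta_{\hat\mu_m}-\eta^*\le\bar\varrho^{-nq}\,\pi b_{\hat\mu_m}+(1-\varphi)^n\sup b.$$

Take expectations, let $m\to\infty$, and then let $n\to\infty$. This proves statement 2. ∎
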